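# Minimax-Optimal Multi-Task Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When many agents act in one environment, a low-rank model of their policies lets the demonstrations of some agents stand in for states that others never visit. Tran, Wan, Kallus and Bibaut (2026) proved that rewards learned this way from $n$ observations transfer to a new environment with regret of order $n^{-1/2}$ per task, provided a coverage constant $c_0$ is positive. Under the same assumptions, we give an estimator based on convex programming whose regret, summed over all $N$ tasks, has leading order $k(N+S)/(nc_0)$ for rank $k$ and $S$ states. We prove a matching lower bound. We also show that $c_0>0$ forces every task to observe nine tenths of every latent direction. Our estimator needs only a fraction above one half, and this threshold is sharp. On expander designs and designs made of overlapping neighborhoods, it attains regret $O(1/n)$ even when each task visits a vanishing fraction of the states.

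## 1 Introduction

Inverse reinforcement learning (IRL) explains observed behavior by a reward function, which can then be used to predict behavior under new dynamics. The prediction may depend on rewards at states the agent never visited. With many related agents, one can hope to infer those rewards from the agents who did visit them.

Tran et al. (2026) formalize this by assuming that the matrix of policy logits, with one row per task, has low rank. Their Theorem 1 analyzes a nuclear-norm penalized likelihood and bounds the target regret of each task by a multiple of

$$\frac1{c_0}\sqrt{\frac{k\nu\log(2(N+SA)/\delta)}{n}}$$

plus a lower-order term. Here $A$ is the number of actions, $\delta$ is the failure probability, $c_0$ is a restricted eigenvalue of the sampling design, and $\nu$ is of the order of the largest probability of a single task or state.

This leaves both the rate and the assumption open to improvement. The rate is slow in $n$, and it deteriorates when one state is sampled heavily. The assumption is stronger than it appears: we show that it fails unless some task visits nine tenths of all states. It therefore excludes populations in which every agent stays in a small region.

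We make three contributions. First, under the assumptions of Tran et al., we bound the *sum* of the $N$ regrets by a multiple of $k(N+S)/(nc_0)$ plus a term of order $n^{-2}$ (Theorem 1). The leading term contains neither $\nu$ nor a logarithm of the dimension. Second, we lower the required coverage from nine tenths to any fraction above one half, and to vanishing fractions for sufficiently connected designs (Theorems 1 and 2). Third, we prove that the rate is optimal in $n,k,N,S,c_0$ and the target horizon, and that transfer can be impossible at coverage one half (Theorem 3). The main new tool is a semidefinite program that completes a matrix by searching over *distributions* of matrices. Above one half, its stability constant is independent of dimension, rank and singular values.

## 2 Related Literature

**Reward transfer.** We use the model of Tran et al. (2026) and the reward normalization of van der Laan et al. (2025). Hao et al. (2026) obtain regret of order $n^{-1/4}$ for one task with unknown dynamics and function approximation, under density-ratio conditions. Rates of order $1/n$ are known for one task with known linear features, a finite horizon and a minimum sample size. Schlaginhaufen and Kamgarpour (2026) prove them in the source environment, and Villin et al. (2026) prove them, up to logarithms, for transfer with actively chosen dynamics. Like Villin et al., we write regret as a Bregman divergence of the optimal soft value. We bound its Hessian by a variance argument in the style of Azar et al. (2013).

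**Completion from deterministic patterns.** Our spanning level is the relative condition number of Liu et al. (2021). For noiseless data, they state that nuclear-norm minimization is exact above level $3/4$, and that the truth is a local minimum of a factored program above $1/2$. We obtain global, noise-stable recovery by convex programming at every level above $1/2$. Expander patterns are treated by Bhojanapalli and Jain (2014) without noise, and by Li et al. (2016) with noise and a dependence on the condition number. Our expansion hypothesis is of their type. Our overlap hypothesis builds on the local-to-global ideas of Jacobs (2001), Zhang and Zha (2004), and Bishop and Yu (2014).

**Relaxations and refinement.** Converting an identifiability proof into a moment relaxation is the sum-of-squares method (Barak and Steurer, 2014). Cosse and Demanet (2018) use such relaxations for rank-one completion. Kelner et al. (2023) alternate partial estimation with a repair step under random sampling. Cheng and Ge (2018) reweight over-sampled entries, and Klopp (2015) removes dimensional logarithms when all entries have positive sampling probability. Our acceptance rule is a form of the method of Lepski (1991).

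## 3 Method

### 3.1 Setup

There are $N$ tasks, a set $\mathcal S$ of $S$ states, and $A\ge2$ actions. Task $i$ has reward $r_i$ in both a source environment $(\mathsf P_1,\gamma_1)$ and a target environment $(\mathsf P_2,\gamma_2)$. The transition kernels, the discounts in $(0,1)$ and the initial distribution $d_0$ are known. Let $\pi^\star_{1,i}$ and $\pi^\star_{2,i}$ be the soft-optimal policies with entropy coefficient one.

We observe $n$ independent triples with $(I_t,S_t)\sim d$ and $A_t\sim\pi^\star_{1,I_t}(\cdot\mid S_t)$. The design $d=(d_{i,s})$ is known and may have zeros. For a reference action $a_0$, define $\Theta^\star\in\mathbb R^{N\times SA}$ by

$$\Theta^\star_{i,(s,a)}=\log\frac{\pi^\star_{1,i}(a\mid s)}{\pi^\star_{1,i}(a_0\mid s)}.$$

We write $Z_{i,s}\in\mathbb R^A$ for a block of such a matrix, and call $Z$ *anchored* if every $Z_{i,(s,a_0)}$ is zero. Let $\mathcal M_B$ be the set of anchored matrices with entries in $[-B,B]$.

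**Assumption 1.** For a known policy $\mu$ and a known function $g$, we have $\sum_a\mu(a\mid s)r_i(s,a)=g(s)$ for all $i,s$.

Let $(\mu f)(s)=\sum_a\mu(a\mid s)f(s,a)$, let $C_\mu f=f-\mu f$, and put $L_\mu=C_\mu(I-\gamma_1\mathsf P_1\mu)^{-1}$. Let $u_i(\Theta)$ be the statewise log-softmax of row $i$ of $\Theta$. Lemma 1 of Tran et al. states that

$$r_i=L_\mu\bigl(u_i(\Theta^\star)-g\bigr)+g.\tag{1}$$

### 3.2 Policy learning on a mask

A *mask* is a set $\Omega$ of task–state pairs on which $d>0$. For a nonempty mask, write

$$\mathcal S_i=\{s:(i,s)\in\Omega\},\qquad \mathcal I_s=\{i:(i,s)\in\Omega\},\qquad \|Z\|_\Omega^2=\sum_{(i,s)\in\Omega}\|Z_{i,s}\|_2^2 .$$

Let $\tau_\Omega$ be the minimum of $d$ on $\Omega$, and let $m_\Omega$ be the largest of the sizes $|\mathcal S_i|$ and $|\mathcal I_s|$. We equalize the pairs in the mask by setting $\omega_{i,s}=\tau_\Omega/d_{i,s}\le1$ on $\Omega$ and $\omega_{i,s}=0$ elsewhere. The weighted loss is

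$$\mathcal L_\Omega(\Theta)=\frac1n\sum_{t=1}^n\omega_{I_t,S_t}\Bigl\{\log\sum_ae^{\Theta_{I_t,(S_t,a)}}-\Theta_{I_t,(S_t,A_t)}\Bigr\}.$$

### 3.3 Completion through second moments

Let $\mathcal D$ be a finite list of symmetric $SA\times SA$ matrices. A square-integrable random matrix $X\in\mathbb R^{N\times SA}$ is *admissible* if

$$\mathsf E[XDX^\top]\succeq0\qquad\text{for all }D\in\mathcal D.$$

The expectation $\mathsf E$ is over $X$ alone, with the data fixed. For deterministic $X$, admissibility says that each $D$ is nonnegative on the row space of $X$. That condition is not convex in $X$, but its averaged version is linear in the law of $X$.

Given a matrix $Y$, solve

$$\min\ \mathsf E\|X-Y\|_\Omega^2\quad\text{over admissible }X\text{ with }\mathsf E\|X\|_F^2\le B^2NSA.\tag{2}$$

Let $\operatorname{Complete}(Y;\Omega,\mathcal D)$ be a best Frobenius approximation of rank at most $k$ to the mean $\mathsf EX$ of a solution.

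Problem (2) is a semidefinite program. Its objective and constraints are linear in the second-moment matrix of $(1,\operatorname{vec}X)$. Conversely, every positive semidefinite matrix with top-left entry one is such a moment matrix, for a Gaussian $X$. The feasible moment matrices form a compact set, which is nonempty because $X=0$ is admissible.

### 3.4 Algorithm

Put $\eta_j=2^{-j}B\sqrt{NSA}$ and $T=\lceil\log_2\sqrt{nNSA}\rceil$.

**Algorithm 1.** The inputs are $k$, $B$, and pairs $(\Omega_j,\mathcal D_j)$ for $0\le j<T$. Start from $Z_0=0$. In round $j$:

1. **Fit.** Let $Y_j$ minimize $\mathcal L_{\Omega_j}$ over $\{\Theta\in\mathcal M_B:\|\Theta-Z_j\|_*\le\sqrt{2k}\,\eta_j\}$.
2. **Complete.** Let $Z'=\operatorname{Complete}(Y_j;\Omega_j,\mathcal D_j)$.
3. **Accept.** If $\|Z'-Z_j\|_F\le\frac32\eta_j$, set $Z_{j+1}=Z'$. If this test fails, the mask is empty, or the fit is infeasible, set $Z_{j+1}=Z_j$.

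Return the Frobenius projection $\widehat\Theta$ of $Z_T$ onto $\mathcal M_B$, and the rewards $\widehat r_i=L_\mu(u_i(\widehat\Theta)-g)+g$.

The algorithm solves $O(\log(nNSA))$ convex programs of polynomial size. Every round uses the whole sample.

## 4 Theoretical Guarantees

We begin with the coverage conditions, then state the upper and lower bounds. Proofs are in Appendix A. Throughout, $c,C,C_0,C_1$ are positive universal constants, and

$$K=2A^2e^{2B},\qquad \Lambda=\log(N+S).$$

### 4.1 Statistical assumptions

**Assumption 2.** $\Theta^\star\in\mathcal M_B$ and $1\le\operatorname{rank}\Theta^\star\le k$, with $B$ and $k$ known.

Let $\Theta^\star=U\Sigma V^\top$ be a compact singular value decomposition. For any $\Delta$, put $\Delta^\perp=(I-UU^\top)\Delta(I-VV^\top)$. The cone $\mathcal C$ of Tran et al. consists of the anchored $\Delta$ with $\|\Delta^\perp\|_*\le3\|\Delta-\Delta^\perp\|_*$. Their design constants are

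$$c_0=\inf_{\Delta\in\mathcal C\setminus\{0\}}\frac{\sum_{i,s}d_{i,s}\|\Delta_{i,s}\|_2^2}{\|\Delta\|_F^2},\qquad \nu=\max\Bigl\{\bigl(1-\tfrac1A\bigr)\max_i\sum_sd_{i,s},\ \tfrac12\max_s\sum_id_{i,s}\Bigr\}.$$

Their theorem requires $c_0>0$.

### 4.2 Pooled source coverage

For a set $\mathcal I$ of tasks, let $\Pi_{\mathcal I}$ be the coordinate projection on $\mathbb R^N$. For a set $\mathcal J$ of states, let $\Pi_{\mathcal J}$ project $\mathbb R^{SA}$ onto the coordinates $(s,a)$ with $s\in\mathcal J$. For $0<\alpha\le1$, a mask is *$\alpha$-spanning* if

$$V^\top\Pi_{\mathcal S_i}V\succeq\alpha I\quad\text{for all }i,\qquad U^\top\Pi_{\mathcal I_s}U\succeq\alpha I\quad\text{for all }s.$$

Thus each task and each state sees a fraction $\alpha$ of the squared norm of every latent direction. Enlarging a mask preserves this property. Put $\Omega(\tau)=\{(i,s):d_{i,s}\ge\tau\}$ and

$$c_\alpha=\max\{\tau>0:\Omega(\tau)\text{ is }\alpha\text{-spanning}\},$$

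with $c_\alpha=0$ if there is no such $\tau$. The symbol $c_0$ always denotes the cone constant above.

**Lemma 1.** *Under Assumption 2, $c_{9/10}\ge c_0$. Moreover, some task has $d_{i,s}\ge c_0$ on at least $9S/10$ states, and $\nu\ge c_0(N+S)/5$.*

We say that $(\Omega,\mathcal D)$ has *margin* $\beta\in(0,1]$ if $\Theta^\star$ is admissible and every admissible $X$ satisfies

$$\mathsf E\|X-\Theta^\star\|_\Omega^2\ge\beta\,\mathsf E\|X-\Theta^\star\|_F^2.\tag{3}$$

Write $\mathcal D_\alpha(\Omega)=\{\Pi_{\mathcal S_i}-\alpha I:i\le N\}$. The next lemma gives three explicit sources of margin.

**Lemma 2.** *Let $\Omega$ be $\alpha$-spanning.*

*(a) Majority coverage. If $\alpha>1/2$, then $(\Omega,\mathcal D_\alpha(\Omega))$ has margin $2\alpha-1$.*

*(b) Expansion. Suppose $\|U^\top e_i\|_2\le\ell_U$ and $\|\Pi_{\{s\}}V\|_{\rm op}\le\ell_V$ for all $i,s$. Suppose the $N\times S$ indicator matrix of $\Omega$ satisfies $\|\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top\|_{\rm op}\le\sigma$ for some $p$. Then the list $\mathcal D_\alpha(\Omega)\cup\{\ell_V^2I-\Pi_{\{s\}}:s\in\mathcal S\}$ gives margin $\alpha-\sigma\ell_U\ell_V$, if this is positive.*

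*(c) Overlapping neighborhoods. Suppose $\Omega$ contains blocks $\mathcal I^b\times\mathcal S^b$ with $V^\top\Pi_{\mathcal S^b}V\succeq\alpha I$, and no pair lies in more than $\chi\ge1$ blocks. Let $P_b$ be the orthogonal projection onto $\{y:\operatorname{supp}y\subseteq\mathcal I^b,\ U^\top y=0\}$. If $\sum_bP_b\succeq\lambda(I-UU^\top)$ with $0<\lambda\le1$, then the list $\{\Pi_{\mathcal S^b}-\alpha I\}_b$ gives margin $\alpha^2\lambda/(5\chi)$.*

*In (c), call two blocks adjacent if $\Pi_{\mathcal I^b\cap\mathcal I^{b'}}U$ has full column rank. A valid $\lambda$ exists whenever this graph is connected and the sets $\mathcal I^b$ cover all tasks.*

Part (c) allows a long chain of small communities, each of which visits only its own region. By Lemma 1, $c_0=0$ for such designs.

### 4.3 Target values and finite-sample guarantees

For a stationary policy $\pi$, let $d_2^\pi$ and $\rho_2^\pi$ be its normalized discounted state and state–action occupancies in the target. Its soft value under reward $r$ is

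$$J(\pi;r)=\frac1{1-\gamma_2}\sum_{s,a}\rho_2^\pi(s,a)\{r(s,a)-\log\pi(a\mid s)\}.$$

Choose any $\widehat\pi_i\in\operatorname{argmax}_\pi J(\pi;\widehat r_i)$, and put $\operatorname{Reg}_i=J(\pi^\star_{2,i};r_i)-J(\widehat\pi_i;r_i)$. Define

$$L_B^2=\frac{Ae^{2B}}{e^{2B}+A-1},\qquad \Gamma=\max_\pi\bigl\|\operatorname{diag}(\rho_2^\pi)^{1/2}L_\mu\bigr\|_{\rm op}^2 .$$

The constant $\Gamma$ involves only known quantities. Since $\|L_\mu f\|_\infty\le2\|f\|_\infty/(1-\gamma_1)$, it is at most $4/(1-\gamma_1)^2$.

Fix $\alpha\in(1/2,1]$ and $\delta\in(0,1)$, and let

$$\varepsilon_n(\tau)=\frac{3C_1K}{2\alpha-1}\left\{\sqrt{\frac{k(N+S)+\log(1/\delta)}{n\tau}}+\frac{\sqrt k\,\Lambda}{n\tau}\right\}.\tag{4}$$

The *adaptive schedule* defines $\tau_j$ by $\varepsilon_n(\tau_j)=\eta_j$ and takes $\Omega_j=\Omega(\tau_j)$ and $\mathcal D_j=\mathcal D_\alpha(\Omega_j)$. It uses neither $c_\alpha$ nor $c_0$.

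**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $c_\alpha>0$. Run Algorithm 1 with the adaptive schedule, and put $\bar\varepsilon=4\varepsilon_n(c_\alpha)$. For every $n\ge1$, the following hold together with probability at least $1-\delta$.*

*(i) Estimation and value. We have $\|\widehat\Theta-\Theta^\star\|_F\le\bar\varepsilon$, and for all $i$ and $\pi$,*

$$|J(\pi;\widehat r_i)-J(\pi;r_i)|\le R(\pi):=\frac{L_B\bar\varepsilon}{1-\gamma_2}\|L_\mu^\top\rho_2^\pi\|_2.$$

*(ii) Target regret. Each task has $\operatorname{Reg}_i\le R(\pi^\star_{2,i})+R(\widehat\pi_i)$, and*

$$\sum_{i=1}^N\operatorname{Reg}_i\le\frac{L_B^2\,\Gamma\,\bar\varepsilon^{\,2}}{2(1-\gamma_2)^2}.$$

*(iii) Policy error.*

$$\sum_{i=1}^N\sum_sd_2^{\widehat\pi_i}(s)\operatorname{KL}\bigl(\widehat\pi_i(\cdot\mid s)\,\|\,\pi^\star_{2,i}(\cdot\mid s)\bigr)\le\frac{L_B^2\,\Gamma\,\bar\varepsilon^{\,2}}{2(1-\gamma_2)}.$$

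*In particular, if $c_0>0$, these conclusions hold for $\alpha=9/10$ with $\bar\varepsilon=4\varepsilon_n(c_0)$.*

For fixed $A$ and $B$, the last statement reads

$$\sum_i\operatorname{Reg}_i\lesssim\frac{\Gamma}{(1-\gamma_2)^2}\left\{\frac{k(N+S)+\log(1/\delta)}{nc_0}+\frac{k\Lambda^2}{(nc_0)^2}\right\}.\tag{5}$$

To compare, put $L=\log(2(N+SA)/\delta)$. The logit radius of Tran et al. is at least

$$\frac{cK\sqrt k}{c_0}\Bigl\{\sqrt{\nu L/n}+L/n\Bigr\}.$$

By Lemma 1, $4\varepsilon_n(c_0)$ never exceeds a universal multiple of this. Theorem 1 therefore recovers each of their bounds up to a universal constant, and adds the quadratic bounds.

The radius itself can be much smaller. Suppose $S\ge2$, and the design mixes the uniform distribution equally with one concentrated on a common start state. Then $\nu\ge1/4$ and $c_0=1/(2NS)$. At fixed $\delta$, the leading term of our squared radius is smaller by a factor of order at least $\min(N,S)\,L$.

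For sparser designs, define

$$\Xi_\Omega=\sqrt{n\tau_\Omega(m_\Omega+\Lambda)}+\Lambda,\qquad \varepsilon(\Omega,\beta,\delta)=C_1K\left\{\frac{\sqrt k\,\Xi_\Omega}{\beta n\tau_\Omega}+\sqrt{\frac{\log(2/\delta)}{\beta n\tau_\Omega}}\right\}.\tag{6}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\Omega$ is nonempty, and $(\Omega,\mathcal D)$ has margin $\beta$. Run Algorithm 1 with this pair in every round. Then (i)–(iii) hold with probability at least $1-\delta$, with $\bar\varepsilon=4\varepsilon(\Omega,\beta,\delta)$.*

**Example.** Suppose $\ell_U^2=O(k/N)$ and $\ell_V^2=O(k/S)$. Include each pair in $\Omega$ independently with probability $p\gtrsim k(k+\Lambda)/\min(N,S)$, and let $d$ be uniform on $\Omega$. With probability at least $0.9$, Chernoff bounds (Tropp, 2015, Theorem 5.1.1) give spanning level $p/2$, $|\Omega|\asymp pNS$ and $m_\Omega\lesssim p(N+S)$, while symmetrization and (9) below give $\sigma\lesssim\sqrt{p(N+S)}$. Lemma 2(b) then gives margin $p/4$. The radius (6) has the same order as under the uniform design on all pairs. When $N=S$, each task needs to visit only $O(k^2+k\log S)$ states.

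### 4.4 Lower bounds

**Theorem 3.** *Let $A=2$ and $B=1$.*

*(a) Rate. Let $h=\lfloor S/3\rfloor$, $1\le k\le\min(N,h)$, $0<\tau\le1/(NS)$ and $\gamma_2\ge1/2$. Suppose $n\tau\ge k/\{(1-\gamma_2)^2\min(N,h)\}$. There are environments with $\Gamma\asymp1/S$, a design, and a family of rewards satisfying Assumptions 1 and 2 with $c_0=c_\alpha=\tau$ for all $\alpha$, with the following property. For any estimator and any policy learner, each of the inequalities*

$$\|\widehat\Theta-\Theta^\star\|_F^2\ge c\,\frac{k(N+S)}{n\tau},\qquad \sum_i\operatorname{Reg}_i\ge c\,\frac{\Gamma}{(1-\gamma_2)^2}\frac{k(N+S)}{n\tau}$$

*holds with probability at least $1/16$ for some member of the family.*

*(b) Threshold. There are two rank-one instances with $c_{1/2}>0$ such that, for every $n$ and every learner, one of them has $\sum_i\operatorname{Reg}_i\ge1/20$ with probability at least $1/2$.*

In the range of (a), the bound (5) is therefore minimax optimal at fixed $\delta<1/16$ once its first term dominates, which holds when $nc_0(N+S)\ge\Lambda^2$.

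## 5 Conclusion

Pooling demonstrations through low-rank logits gives total transfer regret of optimal order $k(N+S)/(nc_0)$. Coverage above one half suffices without further structure, and much less suffices when the design expands or its neighborhoods overlap.

Several limitations remain. As in the theorem of Tran et al., the kernels and design are known and the reward map is applied exactly. Our estimator takes the rank bound as input, as their practical algorithm does, although their convex estimator does not. Lemma 6 below gives that estimator a $1/n$ regret bound as well, with its own radius. Theorem 2 requires a valid list $\mathcal D$ to be supplied. We do not claim optimal dependence on $A$, $B$ or the margin. Finally, program (2) has dimension $NSA+1$, so large applications would need a faster completion step.

## AI use statement

An AI system developed the results and wrote this paper. The proofs have not been independently refereed.

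## References

- M. G. Azar, R. Munos and H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- A. S. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44.
- B. Barak and D. Steurer (2014). Sum-of-squares proofs and the quest toward optimal algorithms. *Proceedings of the ICM*.
- S. Bhojanapalli and P. Jain (2014). Universal matrix completion. *ICML*.
- W. E. Bishop and B. M. Yu (2014). Deterministic symmetric positive semidefinite matrix completion. *NeurIPS*.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.
- Y. Cheng and R. Ge (2018). Non-convex matrix completion against a semi-random adversary. arXiv:1803.10846.
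- A. Cosse and L. Demanet (2018). Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.
- G.-Y. Hao, L. van der Laan, A. Bibaut and N. Kallus (2026). Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834.
- D. W. Jacobs (2001). Linear fitting with missing data for structure-from-motion. *Computer Vision and Image Understanding* 82.
- J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian (2023). Matrix completion in almost-verification time. arXiv:2308.03661.
- O. Klopp (2015). Matrix completion by singular value thresholding: Sharp bounds. *Electronic Journal of Statistics* 9.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- O. V. Lepski (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
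- Y. Li, Y. Liang and A. Risteski (2016). Recovery guarantee of weighted low-rank approximation via alternating minimization. arXiv:1602.02262.
- G. Liu, Q. Liu, X.-T. Yuan and M. Wang (2021). Matrix completion with deterministic sampling: Theories and methods. *IEEE TPAMI* 43. arXiv:1805.02313.
- A. Schlaginhaufen and M. Kamgarpour (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
- A. Tran, J. Wan, N. Kallus and A. Bibaut (2026). Scalable multi-task inverse reinforcement learning. arXiv:2610.00758.
- J. A. Tropp (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.
- L. van der Laan, N. Kallus and A. Bibaut (2025). Inverse reinforcement learning using just classification and a few regressions. arXiv preprint.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour and G. Ramponi (2026). Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296.
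- Z. Zhang and H. Zha (2004). Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM Journal on Scientific Computing* 26.

## A Theory appendix

### A.1 Coverage conditions

**Proof of Lemma 1.** There is nothing to prove if $c_0=0$. Otherwise let $\Omega=\Omega(c_0)$. A nonzero anchored $\Delta$ supported outside $\Omega$ has $\sum d_{i,s}\|\Delta_{i,s}\|_2^2<c_0\|\Delta\|_F^2$. It therefore lies outside $\mathcal C$, so

$$\|\Delta^\perp\|_*>3\|\Delta-\Delta^\perp\|_*.\tag{7}$$

Fix a task $i$ and a unit vector $v\in\operatorname{range}V$, and put $x=(I-\Pi_{\mathcal S_i})v$. The vector $v$ vanishes on the coordinates $(s,a_0)$, so $\Delta=e_ix^\top$ is anchored and supported outside $\Omega$. We have

$$\|\Delta^\perp\|_*\le\|(I-VV^\top)x\|_2,\qquad \|\Delta-\Delta^\perp\|_*\ge\|(\Delta-\Delta^\perp)V\|_*=\|V^\top x\|_2.$$

If $x\ne0$, then (7) gives $\|x\|_2^2>10\|V^\top x\|_2^2$. Also $\|V^\top x\|_2\ge\langle v,x\rangle=\|x\|_2^2$. Hence $\|x\|_2^2<1/10$, and in all cases $v^\top\Pi_{\mathcal S_i}v\ge9/10$.

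For a state $s$ and a unit vector $u\in\operatorname{range}U$, apply the transposed argument to $\Delta=(I-\Pi_{\mathcal I_s})u\,e_{(s,a)}^\top$ with $a\ne a_0$. This gives $u^\top\Pi_{\mathcal I_s}u\ge9/10$, so $c_{9/10}\ge c_0$.

Summing the last inequality over $s$ gives $\sum_iu_i^2|\mathcal S_i|\ge9S/10$. Thus some $|\mathcal S_i|$ is at least $9S/10$. Likewise some $|\mathcal I_s|$ is at least $9N/10$. Hence $\nu\ge\frac9{20}c_0\max(N,S)\ge c_0(N+S)/5$. ∎

**Proof of Lemma 2.** Every listed matrix $D$ satisfies $V^\top DV\succeq0$, so $\Theta^\star$ is admissible. Let $X$ be admissible and write

$$\Delta=X-\Theta^\star=F+G,\qquad F=UU^\top\Delta,\qquad G=(I-UU^\top)\Delta=(I-UU^\top)X.$$

Then $\langle F,G\rangle=0$. Put $\phi^2=\mathsf E\|F\|_F^2$ and $\zeta^2=\mathsf E\|G\|_F^2$, so that $\mathsf E\|\Delta\|_F^2=\phi^2+\zeta^2$.

The columns of $F$ lie in $\operatorname{range}U$. The matrix $G$ is admissible, because

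$$\mathsf E[GDG^\top]=(I-UU^\top)\,\mathsf E[XDX^\top]\,(I-UU^\top)\succeq0.$$

Consequently,

$$\mathsf E\|F\|_\Omega^2\ge\alpha\phi^2,\qquad \mathsf E\|G\|_\Omega^2=\sum_i\mathsf E\|\Pi_{\mathcal S_i}G^\top e_i\|_2^2\ge\alpha\zeta^2.\tag{8}$$

The first inequality applies the spanning condition column by column and holds in all three cases. The second uses $\mathcal D_\alpha(\Omega)$ and holds in (a) and (b).

*(a)* Let $\Omega^c$ be the complement of $\Omega$ among all task–state pairs. By (8),

$$\mathsf E\|\Delta\|_{\Omega^c}^2\le2\mathsf E\|F\|_{\Omega^c}^2+2\mathsf E\|G\|_{\Omega^c}^2\le2(1-\alpha)\,\mathsf E\|\Delta\|_F^2 .$$

Subtracting from $\mathsf E\|\Delta\|_F^2$ gives (3) with $\beta=2\alpha-1$.

*(b)* Let $H=\mathbf 1_\Omega-p\mathbf 1\mathbf 1^\top$ and $W=U^\top\Delta$. Define deterministic vectors $y_{s,l}=(H_{is}U_{il})_{i\le N}$. Since $\langle F,G\rangle=0$ and $F=UW$,

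$$\langle F,G\rangle_\Omega=\sum_{i,s}H_{is}\langle F_{i,s},G_{i,s}\rangle=\sum_{s,l}\bigl\langle W_{l,s},(G^\top y_{s,l})_s\bigr\rangle .$$

Admissibility of $G$ for $\ell_V^2I-\Pi_{\{s\}}$ gives

$$\sum_{s,l}\mathsf E\|(G^\top y_{s,l})_s\|_2^2\le\ell_V^2\sum_{s,l}\mathsf E\|G^\top y_{s,l}\|_2^2=\ell_V^2\sum_l\mathsf E\|H^\top\operatorname{diag}(Ue_l)G\|_F^2\le\ell_V^2\sigma^2\ell_U^2\zeta^2.$$

The last step uses $\sum_lU_{il}^2\le\ell_U^2$. Since $\|W\|_F=\|F\|_F$, Cauchy–Schwarz gives $|\mathsf E\langle F,G\rangle_\Omega|\le\sigma\ell_U\ell_V\phi\zeta$. Expand $\mathsf E\|F+G\|_\Omega^2$, and use (8) and $2\phi\zeta\le\phi^2+\zeta^2$.

*(c)* Put $w=\mathsf E\|\Delta\|_\Omega^2$. We have $P_bG=P_b\Delta=P_b\Pi_{\mathcal I^b}\Delta$. By admissibility of $G$,

$$\lambda\zeta^2\le\sum_b\mathsf E\|P_bG\|_F^2\le\frac1\alpha\sum_b\mathsf E\|P_bG\,\Pi_{\mathcal S^b}\|_F^2\le\frac1\alpha\sum_b\mathsf E\|\Pi_{\mathcal I^b}\Delta\Pi_{\mathcal S^b}\|_F^2\le\frac{\chi w}\alpha .$$

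Also $\alpha\phi^2\le\mathsf E\|\Delta-G\|_\Omega^2\le2w+2\zeta^2$. Therefore

$$\phi^2+\zeta^2\le\frac{2w}\alpha+\frac{3\zeta^2}\alpha\le\frac{5\chi w}{\alpha^2\lambda}.$$

For the final claim, suppose $\sum_bP_bz=0$. Then every $P_bz$ is zero, so $z$ agrees on $\mathcal I^b$ with $Ux_b$ for some vector $x_b$. Adjacent blocks have $x_b=x_{b'}$. Connectivity and covering give $z\in\operatorname{range}U$. The kernel of $\sum_bP_b$ is thus exactly $\operatorname{range}U$, and a valid $\lambda$ exists. ∎

**Lemma 3 (Stable completion).** *Under Assumption 2, if $(\Omega,\mathcal D)$ has margin $\beta$, then every matrix $Y$ satisfies*

$$\|\operatorname{Complete}(Y;\Omega,\mathcal D)-\Theta^\star\|_F\le4\beta^{-1/2}\|Y-\Theta^\star\|_\Omega.$$

*Proof.* Let $X$ solve (2), and put $y=\|Y-\Theta^\star\|_\Omega$. The constant matrix $\Theta^\star$ is feasible, so $\mathsf E\|X-Y\|_\Omega^2\le y^2$. Hence $\mathsf E\|X-\Theta^\star\|_\Omega^2\le4y^2$. Jensen's inequality and (3) give $\|\mathsf EX-\Theta^\star\|_F\le2y/\sqrt\beta$. A best rank-$k$ approximation is at least as close to $\mathsf EX$ as $\Theta^\star$ is, so it at most doubles this error. ∎

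### A.2 Estimation on a mask

Fix a nonempty mask. Abbreviate $\tau=\tau_\Omega$, $\Xi=\Xi_\Omega$ and $\omega_t=\omega_{I_t,S_t}$. Let $\xi_t$ be independent uniform signs.

**Lemma 4.** *The matrices $G_1=\sum_t\xi_t\omega_te_{I_t}e_{(S_t,A_t)}^\top$ and $G_2=\sum_t\xi_t\omega_te_{I_t}e_{S_t}^\top$ have expected operator norm at most $C\Xi$.*

*Proof.* Theorem 3.1 of Bandeira and van Handel (2016) implies the following. If $G$ has $N$ rows and independent centered Gaussian entries with variances $v_{ij}$, then

$$\mathbb E\|G\|_{\rm op}\le C\Bigl\{\max_i\sqrt{\textstyle\sum_jv_{ij}}+\max_j\sqrt{\textstyle\sum_iv_{ij}}+\max_{i,j}\sqrt{v_{ij}\log N}\Bigr\}.\tag{9}$$

By Jensen's inequality, replacing the signs by standard Gaussians costs a factor of at most $\sqrt{\pi/2}$. We can then apply (9) conditionally on the data. For $G_2$ the variances are

$$v_{is}=\sum_t\omega_t^2\,\mathbf 1\{I_t=i,S_t=s\},\qquad \mathbb Ev_{is}\le n\tau\,\mathbf 1\{(i,s)\in\Omega\}.$$

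For $G_1$ each $v_{is}$ is split among $A$ columns, which increases none of the three terms.

Each $v_{is}$, and each row or column sum, is a sum $Y$ of independent $[0,1]$-valued variables. Hence $\mathbb Ee^Y\le e^{2\mathbb EY}$, and any $q$ such sums satisfy $\mathbb E\max_lY_l\le2\max_l\mathbb EY_l+\log q$. The largest row or column sum thus has mean at most $2n\tau m_\Omega+\Lambda$. The largest $v_{is}$ has mean at most $2n\tau+2\Lambda$. Substituting in (9) and using Jensen's inequality proves the lemma. ∎

**Lemma 5.** *There is a universal $C_0\ge1$ with the following property. Let $M,y,x>0$ satisfy*

$$n\tau y^2\ge C_0(KM\Xi+K^2x).\tag{10}$$

*With probability at least $1-e^{-x}$, every $\Theta\in\mathcal M_B$ with $\|\Theta-\Theta^\star\|_*\le M$ and $\mathcal L_\Omega(\Theta)\le\mathcal L_\Omega(\Theta^\star)$ has $\|\Theta-\Theta^\star\|_\Omega\le y$.*

*Proof.* Write $P$ and $P_n$ for the population and empirical means.

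**Step 1: a quadratic minorant.** On $[-B,B]^A$, all softmax probabilities $p_a$ are at least $e^{-2B}/A$. If $z_{a_0}=0$, then $(\sum_az_a)^2\le(A-1)\|z\|_2^2$. The second derivative of log-sum-exp in direction $z$ is therefore

$$\min_b\sum_ap_a(z_a-b)^2\ge\frac{e^{-2B}}A\Bigl\{\|z\|_2^2-\frac{(\sum_az_a)^2}A\Bigr\}\ge\frac2K\|z\|_2^2 .$$

This is the block curvature bound of Tran et al. Define

$$f_\Delta(i,s,a)=\omega_{i,s}\Bigl\{K\bigl\langle\pi^\star_{1,i}(\cdot\mid s)-e_a,\Delta_{i,s}\bigr\rangle+\|\Delta_{i,s}\|_2^2\Bigr\}.$$

If $\Theta^\star+\Delta\in\mathcal M_B$, Taylor's theorem gives $P_nf_\Delta\le K\{\mathcal L_\Omega(\Theta^\star+\Delta)-\mathcal L_\Omega(\Theta^\star)\}$. Also $Pf_\Delta=\tau\|\Delta\|_\Omega^2$.

**Step 2: reduction to one supremum.** Let

$$\mathcal K=\{\Delta:\Theta^\star+\Delta\in\mathcal M_B,\ \|\Delta\|_*\le M,\ \|\Delta\|_\Omega\le y\},\qquad \Psi=\sup_{\Delta\in\mathcal K}(P-P_n)f_\Delta.$$

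Suppose $\Theta^\star+\Delta$ violates the conclusion. Then $P_nf_\Delta\le0$. The map $\Delta\mapsto P_nf_\Delta$ is convex and vanishes at zero. Hence $\Delta'=y\Delta/\|\Delta\|_\Omega$, which lies in $\mathcal K$, also has $P_nf_{\Delta'}\le0$. This forces $\Psi\ge\tau y^2$. It suffices to show that $\Psi<\tau y^2$ with the stated probability.

**Step 3: the expectation.** Put $W_t=\omega_te_{I_t}e_{(S_t,A_t)}^\top$. The linear part of $(P-P_n)f_\Delta$ equals

$$\frac Kn\Bigl\langle\sum_t\bigl(W_t-\mathbb E[W_t\mid I_t,S_t]\bigr),\Delta\Bigr\rangle.$$

By nuclear–operator duality and symmetrization conditional on the task–state pairs, its expected supremum is at most $2KM\,\mathbb E\|G_1\|_{\rm op}/n$.

We bound the quadratic part one action $b$ at a time. The square function is $4B$-Lipschitz on $[-2B,2B]$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Chapter 4) bound the contribution of $b$ by

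$$\frac{CB}n\,\mathbb E\sup_{\Delta\in\mathcal K}\sum_t\xi_t\omega_t\Delta_{I_t,(S_t,b)}\le\frac{CBM}n\,\mathbb E\|G_2\|_{\rm op}.$$

Here we used that passing to a submatrix does not increase the nuclear norm. Since $AB\le K$, Lemma 4 gives $\mathbb E\Psi\le CKM\Xi/n$.

**Step 4: concentration.** For $\Delta\in\mathcal K$,

$$|f_\Delta|\le4BK+4AB^2\le2K^2,\qquad Pf_\Delta^2\le(4K^2+8AB^2)\,\tau\|\Delta\|_\Omega^2\le6K^2\tau y^2.$$

For a separable class with $|f|\le b$ and $Pf^2\le v$, the inequality of Bousquet (2002) gives $\Psi\le2\mathbb E\Psi+\sqrt{2vx/n}+Cbx/n$ with probability at least $1-e^{-x}$. On that event,

$$\Psi\le\frac{\tau y^2}2+\frac{C(KM\Xi+K^2x)}n .$$

By (10), this is less than $\tau y^2$ for a large enough $C_0$. ∎

### A.3 From fitted logits to target regret

We use two facts proved in the appendix of Tran et al. First, for $\Theta\in\mathcal M_B$, with $\Theta_i$ denoting row $i$,

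$$\|u_i(\Theta)-u_i(\Theta^\star)\|_2\le L_B\|\Theta_i-\Theta^\star_i\|_2.\tag{11}$$

Second, for every stationary policy $\pi$,

$$(1-\gamma_2)\{J(\pi^\star_{2,i};r_i)-J(\pi;r_i)\}=\sum_sd_2^\pi(s)\operatorname{KL}\bigl(\pi(\cdot\mid s)\,\|\,\pi^\star_{2,i}(\cdot\mid s)\bigr).\tag{12}$$

**Lemma 6.** *Under Assumptions 1 and 2, conclusions (i)–(iii) hold for any $\widehat\Theta\in\mathcal M_B$ with $\|\widehat\Theta-\Theta^\star\|_F\le\bar\varepsilon$.*

*Proof.* Fix $i$, and write $\gamma=\gamma_2$ and $e=\widehat r_i-r_i$. By (1), $e=L_\mu\{u_i(\widehat\Theta)-u_i(\Theta^\star)\}$.

**Step 1: the linear bounds.** We have $J(\pi;\widehat r_i)-J(\pi;r_i)=\langle\rho_2^\pi,e\rangle/(1-\gamma)$. Cauchy–Schwarz and (11) give (i). Applying (i) to $\pi^\star_{2,i}$ and $\widehat\pi_i$, and using the optimality of $\widehat\pi_i$ for $\widehat r_i$, gives the first part of (ii).

**Step 2: regret as a Taylor remainder.** Let $\mathsf V_t$, $\mathsf Q_t$ and $\pi_t$ be the optimal target soft values and policy for the reward $r_i+te$:

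$$\mathsf Q_t=r_i+te+\gamma\mathsf P_2\mathsf V_t,\qquad \mathsf V_t(s)=\log\sum_a\exp\mathsf Q_t(s,a),\qquad \pi_t=\operatorname{softmax}\mathsf Q_t.$$

The fixed-point equation for $\mathsf V_t$ has invertible Jacobian $I-\gamma\pi_t\mathsf P_2$. Thus $\psi(t)=\langle d_0,\mathsf V_t\rangle=\max_\pi J(\pi;r_i+te)$ is smooth.

The affine function $t\mapsto J(\widehat\pi_i;r_i+te)$ lies below $\psi$ on $\mathbb R$ and touches it at $t=1$. It is therefore the tangent there, and

$$\operatorname{Reg}_i=\psi(0)-\psi(1)+\psi'(1)=\int_0^1t\,\psi''(t)\,dt.\tag{13}$$

**Step 3: the second derivative.** Differentiating in $t$ gives

$$\dot{\mathsf Q}=e+\gamma\mathsf P_2\dot{\mathsf V},\qquad \dot{\mathsf V}=\pi_t\dot{\mathsf Q},\qquad \ddot{\mathsf V}=\operatorname{Var}_{\pi_t}(\dot{\mathsf Q})+\gamma\pi_t\mathsf P_2\ddot{\mathsf V}.$$

With $\rho=\rho_2^{\pi_t}$ and $\bar d=d_2^{\pi_t}$, it follows that

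$$(1-\gamma)\psi''(t)=\mathbb E_\rho\dot{\mathsf Q}^2-\mathbb E_{\bar d}\dot{\mathsf V}^2.$$

Convexity of the square gives $\dot{\mathsf Q}^2\le e^2/(1-\gamma)+\gamma\mathsf P_2(\dot{\mathsf V}^2)$. The flow equation $\bar d=(1-\gamma)d_0+\gamma\mathsf P_2^\top\rho$ gives $\gamma\,\mathbb E_\rho\mathsf P_2(\dot{\mathsf V}^2)\le\mathbb E_{\bar d}\dot{\mathsf V}^2$. Therefore, by (11),

$$\psi''(t)\le\frac{\mathbb E_\rho e^2}{(1-\gamma)^2}\le\frac{\Gamma L_B^2\|\widehat\Theta_i-\Theta^\star_i\|_2^2}{(1-\gamma)^2}.$$

Substitute in (13) and sum over $i$ to finish (ii). Part (iii) follows from (12). ∎

### A.4 Proofs of Theorems 1 and 2

By Lemma 6, it suffices to bound the logit error.

**Step 1: one event for all radii.** Fix a nonempty mask $\Omega$, a number $\beta\in(0,1]$ and $\delta'\in(0,1)$. Put $\varepsilon=\varepsilon(\Omega,\beta,\delta')$. For each $j$ with $\eta_j\ge\varepsilon$, take

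$$M=3\sqrt k\,\eta_j,\qquad y=\sqrt\beta\,\eta_j/8,\qquad x=(\eta_j/\varepsilon)^2\log(2/\delta').$$

By (6),

$$KM\Xi_\Omega+K^2x\le\Bigl(\frac3{C_1}+\frac1{C_1^2}\Bigr)\beta n\tau_\Omega\eta_j^2.$$

Thus (10) holds with $C_1=256C_0$. The failure probabilities in Lemma 5 sum to at most $\sum_{l\ge0}(\delta'/2)^{4^l}\le\delta'$. Let $\mathcal E(\Omega,\beta,\delta')$ be the event that its conclusion holds for all these $j$. This event does not refer to the iterates, so the sample may be reused.

**Step 2: one round halves the error bound.** Work on that event. Suppose round $j$ uses a pair $(\Omega,\mathcal D)$ of margin $\beta$, that $\eta_j\ge\varepsilon$, and that $\|Z_j-\Theta^\star\|_F\le\eta_j$.

Both $Z_j$ and $\Theta^\star$ have rank at most $k$, so $\Theta^\star$ is feasible in the fit. Hence $\mathcal L_\Omega(Y_j)\le\mathcal L_\Omega(\Theta^\star)$ and $\|Y_j-\Theta^\star\|_*\le2\sqrt{2k}\,\eta_j\le M$. Step 1 gives $\|Y_j-\Theta^\star\|_\Omega\le\sqrt\beta\,\eta_j/8$, and Lemma 3 gives $\|Z'-\Theta^\star\|_F\le\eta_j/2$. The update is accepted, and $\|Z_{j+1}-\Theta^\star\|_F\le\eta_{j+1}$.

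**Step 3: the rounds to which Step 2 applies.** For Theorem 2, put $\varepsilon_\star=\varepsilon(\Omega,\beta,\delta)$. On $\mathcal E(\Omega,\beta,\delta)$, Step 2 is available whenever $\eta_j\ge\varepsilon_\star$.

For Theorem 1, put $\varepsilon_\star=\varepsilon_n(c_\alpha)$, $\beta=2\alpha-1$ and $\delta'=\delta/(NS)$. There are at most $NS$ distinct nonempty masks $\Omega(\tau)$. With probability at least $1-\delta$, the event $\mathcal E(\Omega,\beta,\delta')$ holds for all of them.

If $\eta_j\ge\varepsilon_\star$, then $\tau_j\le c_\alpha$. So $\Omega_j$ is $\alpha$-spanning, and $(\Omega_j,\mathcal D_j)$ has margin $\beta$ by Lemma 2(a). Moreover,

$$\tau_{\Omega_j}\ge\tau_j,\qquad m_{\Omega_j}+\Lambda\le2(N+S),\qquad \log(2/\delta')\le N+S+\log(1/\delta).$$

Comparing (4) and (6) gives $\varepsilon(\Omega_j,\beta,\delta')\le\varepsilon_n(\tau_j)=\eta_j$. Again Step 2 is available whenever $\eta_j\ge\varepsilon_\star$.

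**Step 4: later rounds move little.** Let $j_\star$ be the first index with $\eta_{j_\star}<\varepsilon_\star$. Since $\eta_T\le B/\sqrt n<\varepsilon_\star$, we have $j_\star\le T$. Induction from $\|\Theta^\star\|_F\le\eta_0$ gives $\|Z_{j_\star}-\Theta^\star\|_F\le\eta_{j_\star}$.

Whatever happens in later rounds, the acceptance rule gives

$$\|Z_T-Z_{j_\star}\|_F\le\tfrac32\sum_{j\ge j_\star}\eta_j=3\eta_{j_\star}.$$

Projection onto the convex set $\mathcal M_B$, which contains $\Theta^\star$, does not increase the error. Thus $\|\widehat\Theta-\Theta^\star\|_F\le4\varepsilon_\star$. The last statement of Theorem 1 follows from Lemma 1. ∎

### A.5 Proof of Theorem 3

Call the actions $a_0$ and $a_1$. Let $\mu$ always choose $a_0$, let $g=0$, and make every state absorbing in the source. Then $r_i(s,a_0)=0$, $\Theta^\star_{i,(s,a)}=r_i(s,a)$ and $L_\mu=C_\mu$. Steps 1–4 prove (a).

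**Step 1: the target and the design.** Label $3h$ of the states $x_l,y_l,o_l$ for $l\le h$, and let $d_0$ be uniform on the $x_l$. In the target, action $a_1$ moves $x_l$ to $y_l$, and action $a_0$ moves it to $o_l$. All other states are absorbing.

Every state has occupancy at most $1/h$, so $\Gamma\le2/h$. Always choosing $a_1$ gives $\rho_2^\pi(y_l,a_1)=\gamma_2/h$, so $\Gamma\ge1/(2h)$.

Give every task–state pair probability $\tau$, and add the remaining mass to $(1,o_1)$. The full mask is $1$-spanning, while a threshold above $\tau$ leaves at most one pair. Hence $c_\alpha=\tau$ for every nonzero $\Theta^\star$. Also $\tau\le c_0\le c_{9/10}=\tau$.

**Step 2: the rewards.** If $N\ge h$, split $\{1,\dots,h\}$ into $k$ nearly equal classes, and group the pairs $(i,l)$ by $i$ and the class of $l$. If $N<h$, exchange the roles of $i$ and $l$. This gives

$$q=k\max(N,h)\ge k(N+S)/6$$

groups, each of size at most $2Nh/q$.

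Give each group an independent uniform sign. Set $r_i(y_l,a_1)=\pm\theta$ according to the sign of the group of $(i,l)$, where

$$\theta^2=\frac q{2n\tau Nh}\le(1-\gamma_2)^2.$$

All other rewards are zero. The resulting $\Theta^\star$ has at most $k$ distinct nonzero columns or at most $k$ distinct rows, so Assumption 2 holds.

**Step 3: the signs are hard to estimate.** The KL divergence between Bernoulli laws with logits $\theta$ and $-\theta$ is $\theta\tanh(\theta/2)\le\theta^2/2$. Flipping one sign thus changes the law of the sample by at most $n\tau(2Nh/q)\theta^2/2=1/2$ in KL. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $w_{il}$ equal $w_+$ or $w_-$ according to the sign of $(i,l)$, where $w_+-w_-=b>0$. Take any estimates $\widehat w_{il}$ and clip them to $[w_-,w_+]$, which only reduces their errors. For every real $z$, we have $(z-w_+)^2+(z-w_-)^2\ge b^2/2$. Integrating against the minimum of the two sample densities, and averaging over all signs, gives $\mathbb E(\widehat w_{il}-w_{il})^2\ge b^2/8$.

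The clipped loss divided by $Nhb^2$ therefore lies in $[0,1]$ and has mean at least $1/8$. So, for some fixed choice of signs,

$$\Pr\Bigl\{\sum_{i,l}(\widehat w_{il}-w_{il})^2\ge\frac{Nhb^2}{16}\Bigr\}\ge\frac1{16}.\tag{14}$$

Taking $w_\pm=\pm\theta$ gives $\|\widehat\Theta-\Theta^\star\|_F^2\ge q/(8n\tau)$ with this probability.

**Step 4: the regret.** The optimal soft values at $y_l$ and $o_l$ are $\log(1+e^{\pm\theta})/(1-\gamma_2)$ and $\log2/(1-\gamma_2)$. The optimal logit at $x_l$ is therefore

$$z_\pm=\frac{\gamma_2}{1-\gamma_2}\log\frac{1+e^{\pm\theta}}2,\qquad |z_\pm|\le1,\qquad z_+-z_-=\frac{\gamma_2\theta}{1-\gamma_2}.$$

The logistic function has slope at least $1/6$ on $[-1,1]$. The two possible values of $w_{il}=\pi^\star_{2,i}(a_1\mid x_l)$ thus differ by $b\ge\theta/\{12(1-\gamma_2)\}$.

Every policy has $d_2^\pi(x_l)=(1-\gamma_2)/h$. By (12) and Pinsker's inequality,

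$$\sum_i\operatorname{Reg}_i\ge\frac2h\sum_{i,l}\bigl(\widehat\pi_i(a_1\mid x_l)-w_{il}\bigr)^2.$$

By (14) and $\Gamma\le2/h$, for some choice of signs this is at least $\Gamma q/\{4608(1-\gamma_2)^2n\tau\}$ with probability at least $1/16$. This proves (a).

**Step 5: the threshold.** For (b), we adapt the diagonal example of Liu et al. (2021). Take $N=S=2$, make both states absorbing in the target, let $d_0$ be uniform, and set $d_{1,1}=d_{2,2}=1/2$. Let the rewards for $a_1$ be one of

$$\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Both instances have rank one and $c_{1/2}=1/2$, and they generate the same law of observations. Their optimal probabilities of $a_1$ for task 1 at state 2 differ by $\tanh(1/2)>0.46$. In one of the two instances, the learner therefore errs there by at least $0.23$ with probability at least $1/2$. By (12) and Pinsker's inequality, its regret is then at least $0.23^2>1/20$. ∎
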